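\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How the spectrum of a dictionary sets the cost of weighted $\ell_1$ analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior information on the support of a sparse signal can be exploited by weighted $\ell_1$ minimization. In an orthonormal basis, the optimally weighted program needs a number of Gaussian measurements that is additive over the sets of a partition. For other dictionaries, this law has been used after multiplication by the squared condition number, which gives nothing for difference operators. In this paper, we ask what the law becomes when the whole spectrum is known. For any dictionary, we find the best bound that holds for all convex regularizers, up to a shift by one in its argument and its value. For $\ell_1$ analysis with any dictionary and any support probabilities, we give explicit weights and a trace formula that is never worse than the condition number bound. Our main result concerns square filter banks with one accuracy per channel. In the sparse regime, it determines the worst-case number of measurements under optimal weights, with its sharp constant, for every prescribed spectrum. The answer is the solution of a coupled system of fixed point equations.
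\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} signal $x\in\R^n$ whose coefficients $\Omega x\in\R^p$ in a dictionary are sparse can often be recovered from a few Gaussian measurements $Ax$. When some coefficients are more likely than others to be non-zero, one solves
\begin{equation}
\mathsf P_{1,\Omega,w}:\qquad \min_{z\in\R^n}\ \sum_{i=1}^p w_i|(\Omega z)_i|\quad\text{s.t.}\quad Az=Ax .
\end{equation}
Let $\cP_1,\dots,\cP_L$ partition the coefficients, and let a fraction $\alpha_l$ of $\cP_l$ be non-zero. For $\Omega=I$, the best weights need $\sum_l|\cP_l|\psi(\alpha_l)$ measurements to leading order, where $\psi$ is the Donoho--Tanner curve \cite{OKH,Flinth}. Daei and Haddadi \cite{DH} extended this additive law to injective dictionaries as the upper bound
\begin{equation}\label{eq:DH}
\kappa^2(\Omega)\sum_{l=1}^L|\cP_l|\,\psi(\alpha_l)+1,
\end{equation}
where $\kappa$ is the condition number. Their weights do not depend on $\Omega$. They treat total variation (TV) as a separate model. Indeed, the difference operator has a kernel, and its non-zero singular values have a ratio of order $n$.

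This suggests a question. \emph{If the whole spectrum of the dictionary is known, what replaces the additive law \eqref{eq:DH}, and which weights achieve it?} For a convolution of norm one with singular value distribution $\mu$ and relative sparsity $\alpha$, our answer is the solution $r$ of
\begin{equation}\label{eq:scalar}
r=\int\frac{\theta}{\theta+\sigma^2}\,d\mu(\sigma),\qquad \theta=2\alpha\log\frac1r .
\end{equation}
As $r\to0$, uniformly in $\mu$, a fraction $(1+o(1))r$ of measurements suffices. For some convolutions with this spectrum, no weights do better. With several sets $\cP_l$, there is one equation for each set, and the equations are coupled.

\subsection{Related Works}
Oymak et al.\ \cite{OKH} and Flinth \cite{Flinth} found the optimal weights for $\Omega=I$. D\'iaz et al.\ \cite{Diaz} treated random supports, using the expected statistical dimension as the criterion.

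Kabanava and Rauhut \cite{KR} showed that about $2\kappa^2s\log(ep/s)$ measurements suffice for an $s$-sparse signal in a frame. Amelunxen, Lotz and Walvin \cite{ALW} studied how a linear map changes the statistical dimension of a general cone, in terms of $\kappa$ and of Renegar's condition number.

Kabanava, Rauhut and Zhang \cite{KRZ} gave bounds that stay below $n$. Genzel, Kutyniok and M\"arz \cite{GKM} obtained finer ones from the Gram matrix and the sign pattern of the signal. They support the accuracy of their bound numerically and leave its optimality open. Daei et al.\ \cite{DHA} and Takbiri and Daei \cite{TD} chose analysis weights by minimizing upper bounds. We know of no earlier result that gives matching upper and lower bounds for a prescribed spectrum of the dictionary.

For TV in one dimension, Cai and Xu \cite{CX} found the order $\sqrt{sn}$ up to a logarithm. Zhang et al.\ \cite{ZXCL} identified the phase transition with a minimax denoising risk. These results are specific to one operator.

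\subsection{Contributions}
\begin{enumerate}
\item For every $\Omega$, we determine how large the statistical dimension of the preimage of a cone can be (Theorem \ref{thm:cone}). This is the best possible form of the step that produces $\kappa^2$ in \eqref{eq:DH}. It also shows that this step cannot give the right order for TV.
\item For every $\Omega$ and all support probabilities, we give explicit weights and a trace bound (Theorem \ref{thm:trace}). The bound improves \eqref{eq:DH} and covers frames and difference operators at once.
\item For square filter banks, we prove the sharp law that generalizes \eqref{eq:scalar} (Theorem \ref{thm:main}). Its converse holds for all positive weights, whether or not they are constant on the sets $\cP_l$.
\end{enumerate}

\subsection{Outline of the paper}
Sections \ref{sec:model} and \ref{sec:conic} contain the models and the tools. Sections \ref{sec:cone}, \ref{sec:trace} and \ref{sec:bank} present the three results, and Section \ref{sec:concl} concludes. Two proofs are deferred to the appendices.

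\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. The vector $g$ and the scalar $Z$ are standard normal. The vector $u_\cS$ agrees with $u$ on $\cS$ and vanishes elsewhere, and $1_\cS$ is the indicator of $\cS$. The polar of a cone $\cC$ is $\cC^\circ$, and $\Omega^{-1}\cC=\{h:\Omega h\in\cC\}$. A quantity attached to $\cP_l$, such as $\alpha_l$, is also written $\alpha_i$ when $i\in\cP_l$.

\section{Signal Model and Methodology}\label{sec:model}
\subsection{Structured Signal Model}
The dictionary $\Omega\in\R^{p\times n}$ has non-zero rows $\omega_i^T$ and is scaled so that $\|\Omega\|\le1$. The support of $\Omega x$ is denoted by $\cS$. All weights are positive, and all accuracies lie in $(0,1)$.

\begin{defn}[Marginal model]
The signal $x$ is random, and $\Prob(i\in\cS)\le\alpha_i$ for every $i$. No independence is assumed.
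\end{defn}

\begin{defn}[Partition model]
The signal is an arbitrary element of $\mathcal X(\alpha)=\{x:|\cS\cap\cP_l|\le\alpha_l|\cP_l|\text{ for all }l\}$.
\end{defn}

\begin{defn}[Filter bank]
A filter bank is a dictionary with $p=n=LN$ that is an $L\times L$ array of circulant $N\times N$ blocks. The set $\cP_l$ is its $l$th block row, or channel. The discrete Fourier transform turns $\Omega$ into the direct sum of matrices $M_\xi\in\mathbb C^{L\times L}$, $\xi\in\mathbb Z_N$, with $\|M_\xi\|\le1$ and $M_{-\xi}=\overline{M_\xi}$. Their empirical distribution is the \emph{symbol law} of $\Omega$.
\end{defn}

This is the polyphase form of a critically sampled filter bank. For $L=1$ it is a convolution with singular values $|M_\xi|$.

\subsection{Measurement Matrix}
The matrix $A$ has independent standard normal entries. The signal and the weights are chosen independently of $A$.

\subsection{Methodology}
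Upper bounds come from a subgradient close to $g$, as in \cite{Stojnic,ALMT}. In \cite{GKM} such a subgradient is built by clipping the coefficients of $g$. We first pass $g$ through a ridge filter, and the resulting traces are effective dimensions in the sense of ridge regression. The allocation in Section \ref{sec:cone} resembles Pinsker's filter \cite{Pinsker}. The use of \v Sid\'ak's inequality with concentration in Section \ref{sec:bank} is borrowed from discrepancy theory \cite{Gluskin,Rothvoss}. In the converse we subtract the linear part of a thresholding function, a device from orthogonal approximate message passing \cite{MP}.

\section{Conic Geometry}\label{sec:conic}
\subsection{Descent Cones and Statistical Dimension}
The statistical dimension of a closed convex cone $\cC\subseteq\R^n$ is
\begin{equation}\label{eq:delta}
\delta(\cC)=\E\dist^2(g,\cC^\circ)=\E\max_{h\in\cC}\big(2\langle g,h\rangle-\|h\|^2\big).
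\end{equation}
It is additive over products, and $\delta(\cC)+\delta(\cC^\circ)=n$ \cite{ALMT}. The descent cone of the objective of $\mathsf P_{1,\Omega,w}$ at $x$ is
\begin{equation}\label{eq:descent}
\mathcal D_{w,x}=\Big\{h:\sum_{i\in\cS}w_i\sgn((\Omega x)_i)(\Omega h)_i+\sum_{i\notin\cS}w_i|(\Omega h)_i|\le0\Big\}.
\end{equation}
Its polar contains $\Omega^T\cU_{w,x}$, where
\[
\cU_{w,x}=\{u\in\R^p:\ u_i=w_i\sgn((\Omega x)_i)\text{ on }\cS,\ |u_i|\le w_i\text{ off }\cS\}.
\]
We put
\[
m(w,x)=\delta(\mathcal D_{w,x}),\qquad m^\star(\Omega,\alpha)=\inf_{w}\ \max_{x\in\mathcal X(\alpha)}m(w,x).
\]
The following result justifies calling these quantities numbers of measurements.

\begin{thm}[{\cite[Theorem II]{ALMT}}]
Let $\eta\in(0,1)$ and $a=\sqrt{8n\log(4/\eta)}$. If $A$ has at least $m(w,x)+a$ rows, then $\mathsf P_{1,\Omega,w}$ recovers $x$ with probability at least $1-\eta$. If $A$ has at most $m(w,x)-a$ rows, this probability is at most $\eta$.
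\end{thm}

\subsection{Gaussian Inequalities}
Let $\mathcal K=\{y:|\langle b_i,y\rangle|\le w_i\text{ for all }i\}$, and let $g'$ have the law of $g$ conditioned on $\mathcal K$. We use four standard facts.
\begin{itemize}
\item[(G1)] $\Prob(g\in\mathcal K)\ge\prod_i\Prob(|\langle b_i,g\rangle|\le w_i)$ \cite{Sidak}.
\item[(G2)] There is a coupling with $\E\|g-g'\|^2\le2\log(1/\Prob(g\in\mathcal K))$ \cite{Talagrand}.
\item[(G3)] $\E g'=0$ and $\E g'g'^T\preceq I$ \cite{BL}.
\item[(G4)] A $\Lambda$-Lipschitz function of $g$ has variance at most $\Lambda^2$ (Gaussian Poincar\'e inequality).
\end{itemize}

\subsection{A Splitting Lemma}
\begin{lem}\label{lem:split}
Let $Q\in\R^{n\times n}$ and $B\in\R^{p\times n}$ satisfy $(I-\Omega^T\Omega)Q+\Omega^TB=I$. Then $\tr Q\ge\tr(B^T\Omega Q)$, and every non-empty set $\cU\subseteq\R^p$ satisfies
\[
\E\dist^2(g,\Omega^T\cU)\le\tr Q-\tr(B^T\Omega Q)+\E\dist^2(Bg,\cU).
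\]
\end{lem}
\begin{proof}
Let $T=(I-\Omega^T\Omega)^{1/2}$. The matrix $[T\ \ \Omega^T]$ has orthonormal rows, and $g-\Omega^Tu=T(TQg)+\Omega^T(Bg-u)$. Hence
\[
\|g-\Omega^Tu\|^2\le\|TQg\|^2+\|Bg-u\|^2 .
\]
Minimize over $u\in\cU$, take expectations, and use $\|TQ\|_F^2=\tr\big(Q^T(I-\Omega^TB)\big)$.
\end{proof}

\section{General Regularizers in a Dictionary}\label{sec:cone}
For any convex $f$, the descent cone of $f(\Omega\,\cdot)$ at $x$ is the preimage of the descent cone of $f$ at $\Omega x$. This section answers two questions.
\begin{enumerate}
\item How large can $\delta(\Omega^{-1}\cC)$ be, given $\delta(\cC)$?
\item Which cones are the worst?
\end{enumerate}

\subsection{Number of Measurements for Successful Recovery}
Scale $\Omega$ so that its non-zero singular values are $1=\sigma_1\ge\dots\ge\sigma_k>0$. For $d\ge0$, define
\begin{equation}\label{eq:F}
F_\Omega(d)=n-k+\max\Big\{\sum_{j=1}^k\frac{u_j}{u_j+(1-u_j)\sigma_j^2}:\ u\in[0,1]^k,\ \sum_ju_j\le d\Big\}.
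\end{equation}

\begin{thm}\label{thm:cone}
Every closed convex cone $\cC\subseteq\R^p$ satisfies $\delta(\Omega^{-1}\cC)\le F_\Omega(\delta(\cC))$. Conversely, for every $\Omega$ and every $d>1$,
\[
\sup\{\delta(\Omega^{-1}\cC):\delta(\cC)\le d\}\ \ge\ F_\Omega(d-1)-1 .
\]
\end{thm}

\begin{proof}[Proof of the upper bound]
By orthogonal invariance, we may take $\Omega$ rectangular diagonal. Let $d=\delta(\cC)$, let $u$ attain the maximum in \eqref{eq:F}, and put $D_j=u_j+(1-u_j)\sigma_j^2$ and $b_j=\sigma_j/D_j$. The derivative of the $j$th summand is $b_j^2$. By the Karush--Kuhn--Tucker conditions, there is $\lambda\ge0$ such that $\lambda\sum_ju_j=\lambda d$, with $u_j=1$ when $b_j^2>\lambda$ and $u_j=0$ when $b_j^2<\lambda$. Therefore
\begin{equation}\label{eq:kkt}
\lambda d+\sum_j(b_j^2-\lambda)_+=\sum_ju_jb_j^2 .
\end{equation}
Take $Q=\diag(u_1/D_1,\dots,u_k/D_k,1,\dots,1)$, and let $B$ be rectangular diagonal with non-zero entries $b_1,\dots,b_k$. These matrices satisfy the hypothesis of Lemma \ref{lem:split}. Since $\Omega^T\cC^\circ\subseteq(\Omega^{-1}\cC)^\circ$, we get
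\[
\delta(\Omega^{-1}\cC)\le F_\Omega(d)-\sum_ju_jb_j^2+\E\dist^2(Bg,\cC^\circ).
\]
Let $\tilde g\in\R^p$ be standard normal, and let $Y$ be an independent centered Gaussian vector with covariance $(BB^T-\lambda I)_+$. The covariance of $\sqrt\lambda\tilde g+Y$ dominates that of $Bg$, and $\dist^2(\cdot,\cC^\circ)$ is convex. With $\Pi$ the projection onto $\cC^\circ$, Jensen's inequality gives
\[
\E\dist^2(Bg,\cC^\circ)\le\E\dist^2(\sqrt\lambda\tilde g+Y,\cC^\circ)
\le\E\|\sqrt\lambda(\tilde g-\Pi\tilde g)+Y\|^2=\lambda d+\sum_j(b_j^2-\lambda)_+ .
\]
Now apply \eqref{eq:kkt}.
\end{proof}

\subsection{Extremal Cones}
\begin{lem}\label{lem:ell}
For $a_2,\dots,a_k>0$, the elliptic cone $\mathcal E_a=\{y\in\R^k:y_1\ge(\sum_{j\ge2}a_jy_j^2)^{1/2}\}$ satisfies
\[
0\le\delta(\mathcal E_a)-\sum_{j\ge2}\frac1{1+a_j}\le1 .
\]
\end{lem}
\begin{proof}
The polar of $\mathcal E_a$ is $-\mathcal E_{1/a}$. It contains the vector $y$ with $y_j=a_jg_j/(1+a_j)$ for $j\ge2$ and $y_1=-(\sum_{j\ge2}y_j^2/a_j)^{1/2}$. Since $y_1$ is independent of $g_1$,
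\[
\delta(\mathcal E_a)\le\E\|g-y\|^2=1+\sum_{j\ge2}\frac{a_j+1}{(1+a_j)^2}.
\]
This is the upper bound. Applying it to $\mathcal E_{1/a}$ and using $\delta(\mathcal E_a)+\delta(\mathcal E_{1/a})=k$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:cone}]
Take $u\in(0,1)^k$ with $\sum_ju_j\le d-1$. Put $a_j=1/u_j-1$ and $\cC=\mathcal E_a\times\{0\}$, so that $\delta(\cC)\le d$. Then $\Omega^{-1}\cC=\mathcal E_{a'}\times\R^{n-k}$ with $a_j'=a_j\sigma_j^2$. Lemma \ref{lem:ell} gives
\[
\delta(\Omega^{-1}\cC)\ge n-k+\sum_{j\ge2}\frac{u_j}{u_j+(1-u_j)\sigma_j^2}.
\]
The omitted summand is at most one, and such $u$ are dense in the feasible set for $F_\Omega(d-1)$.
\end{proof}

The maximum in \eqref{eq:F} is a concave problem, solved by $\sigma_j/D_j=\sqrt\lambda$ on the coordinates with $0<u_j<1$. For the difference operator, the small normalized singular values are asymptotic to $\pi j/(2n)$, $j=1,2,\dots$. With $c=\lambda^{-1/2}$ one finds $d\sim nc^3/(3\pi)$ and $F_\Omega(d)\sim nc/\pi$, that is,
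\[
F_\Omega(d)\sim(3n^2d/\pi^2)^{1/3}\qquad(1\le d=o(n)).
\]
So an argument that uses only the statistical dimension of the $\ell_1$ cone cannot reach the order $\sqrt{sn}$ for TV. The next two sections use the separability of the $\ell_1$ norm.

Lemma \ref{lem:ell} also shows that a single singular value can matter. If all $a_j=n$ and $T=\diag(1/n,1,\dots,1)\in\R^{n\times n}$, then $\delta(\mathcal E_a)\le2$ and $\delta(T\mathcal E_a)\ge n-2$. A random projection of $T$ to $\lfloor n/2\rfloor$ dimensions has bounded mean squared condition number. Hence inequality (1.9) in the November 2018 version of \cite{ALW} cannot hold for all cones.

\section{Entrywise Sparsity in a Dictionary}\label{sec:trace}
For an arbitrary dictionary, which may be redundant or have a kernel, we now ask:
\begin{enumerate}
\item How should the weights depend on the dictionary?
\item How many measurements do these weights need?
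\end{enumerate}

\subsection{Number of Measurements for Successful Recovery}
Let $\phi(t)=\E(|Z|-t)_+^2$ and
\[
\psi(\alpha)=\min_{t\ge0}\ \big\{\alpha(1+t^2)+(1-\alpha)\phi(t)\big\}.
\]
For $0<\alpha<1$, the minimizer $t(\alpha)$ is unique and positive, and $0<\psi(\alpha)<1$. The function $\psi$ is concave, with $\psi'(\alpha)=1+t(\alpha)^2-\phi(t(\alpha))>0$. For $\alpha\in(0,1)^p$, define
\begin{equation}\label{eq:Phi}
Q_\alpha=\Big(I+\sum_{i=1}^p\frac{1-\psi(\alpha_i)}{\psi(\alpha_i)}\,\omega_i\omega_i^T\Big)^{-1},\qquad
\Phi(\alpha)=\tr Q_\alpha,\qquad
w_i=\frac{t(\alpha_i)}{\psi(\alpha_i)}\|Q_\alpha\omega_i\| .
\end{equation}

\begin{thm}\label{thm:trace}
With the weights \eqref{eq:Phi}, every $x$ satisfies
\begin{equation}\label{eq:tangent}
m(w,x)\le\ell_\alpha(1_\cS),\qquad\text{where }\ \ell_\alpha(a)=\Phi(\alpha)+\langle\nabla\Phi(\alpha),a-\alpha\rangle .
\end{equation}
The function $\ell_\alpha$ is non-negative on $[0,1]^p$ and increasing in each coordinate. In particular, $\E\,m(w,x)\le\Phi(\alpha)$ in the marginal model.
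\end{thm}
\begin{proof}
Let $B$ have rows $b_i^T$, where $b_i=Q_\alpha\omega_i/\psi(\alpha_i)$. Then $Q_\alpha$ and $B$ satisfy the hypothesis of Lemma \ref{lem:split}, and
\[
\tr(B^T\Omega Q_\alpha)=\sum_i\psi(\alpha_i)\|b_i\|^2,\qquad
\partial_i\Phi(\alpha)=\psi'(\alpha_i)\|b_i\|^2,\qquad w_i=t(\alpha_i)\|b_i\| .
\]
Writing $t_i=t(\alpha_i)$, we obtain
\[
\ell_\alpha(a)=\tr Q_\alpha-\tr(B^T\Omega Q_\alpha)+\sum_i\|b_i\|^2\big(a_i(1+t_i^2)+(1-a_i)\phi(t_i)\big).
\]
This is non-negative and increasing on $[0,1]^p$. The set $\cU_{w,x}$ is a product, so $\E\dist^2(Bg,\cU_{w,x})$ depends only on the marginals $N(0,\|b_i\|^2)$ of $Bg$. It equals the last sum at $a=1_\cS$. Lemma \ref{lem:split} now gives \eqref{eq:tangent}.
\end{proof}

\subsection{Weights for the Partition Model}
\begin{cor}\label{cor:part}
Let $\mathcal A=\{a\in[0,1]^p:\sum_{i\in\cP_l}a_i\le\alpha_l|\cP_l|\text{ for all }l\}$. Then
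\[
m^\star(\Omega,\alpha)\le\sup\{\Phi(a):a\in\mathcal A\cap(0,1)^p\}.
\]
If $\Omega$ is injective and $\|\Omega\|=1$, the right side is at most $\kappa^2(\Omega)\sum_l|\cP_l|\psi(\alpha_l)$.
\end{cor}
\begin{proof}
Fix $\epsilon\in(0,1)$. Let $a$ maximize $\Phi$ on the compact convex set $(1-\epsilon)\mathcal A+\epsilon\alpha\subseteq\mathcal A\cap(0,1)^p$, and use the weights \eqref{eq:Phi} built from $a$. For $x\in\mathcal X(\alpha)$ we have $1_\cS\in\mathcal A$, so first-order optimality gives
\[
(1-\epsilon)\ell_a(1_\cS)+\epsilon\,\ell_a(\alpha)\le\Phi(a).
\]
Thus $m(w,x)\le\Phi(a)/(1-\epsilon)$. Letting $\epsilon\to0$ proves the first claim.

For the second, let $\Psi=\diag(\psi(a_i))$. The Gauss--Markov inequality gives $Q_a\preceq(\Omega^T\Psi^{-1}\Omega)^{-1}\preceq\Omega^\dagger\Psi(\Omega^\dagger)^T$. Hence $\Phi(a)\le\kappa^2\sum_i\psi(a_i)$. It remains to use that $\psi$ is concave and increasing.
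\end{proof}

For an orthonormal basis, \eqref{eq:Phi} returns the classical weights $t(\alpha_i)$ and the sum $\sum_i\psi(\alpha_i)$. For periodic TV, take $\Omega$ to be half the cyclic difference operator and $\alpha_i=s/n$. The weights and $\nabla\Phi$ are then constant by symmetry. So for every signal with at most $s$ jumps, the unweighted program has
\[
m(w,x)\le\sum_{j=0}^{n-1}\frac1{1+(1/\psi(s/n)-1)\sin^2(\pi j/n)}\le1+n\sqrt{\psi(s/n)},
\]
by comparison with the integral. In the limit, this bound is at most the curve $1-(1-\alpha)^2/\pi$ of \cite{KRZ}, because $\phi(t)\le\E(|Z|-t)^2$ implies $\psi(\alpha)\le1-2(1-\alpha)^2/\pi$. It also tends to zero with $\alpha$.

\section{The Sharp Law for Filter Banks}\label{sec:bank}
It remains to find out what the spectrum really permits.
\begin{enumerate}
\item How large can $m^\star(\Omega,\alpha)$ be among filter banks with a given symbol law?
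\item Which weights guarantee this value?
\end{enumerate}

\subsection{Number of Measurements for Successful Recovery}
Call a probability measure $\mu$ on $\{M\in\mathbb C^{L\times L}:\|M\|\le1\}$ \emph{admissible} if it is invariant under complex conjugation and $\mu(\det M\ne0)>0$. For $\Theta=\diag(\theta_1,\dots,\theta_L)\succ0$, let
\[
R_\Theta(M)=\Theta^{1/2}(\Theta+MM^*)^{-1}\Theta^{1/2}.
\]

\begin{lem}\label{lem:fixed}
For admissible $\mu$ and $\alpha\in(0,1)^L$, the system
\begin{equation}\label{eq:fixed}
r_l=\int[R_\Theta(M)]_{ll}\,d\mu(M),\qquad\theta_l=2\alpha_l\log\frac1{r_l},\qquad l=1,\dots,L,
\end{equation}
has exactly one solution $r\in(0,1)^L$.
\end{lem}

The proof is in Appendix \ref{app:fixed}. From this solution, define
\begin{equation}\label{eq:weights}
\rho=\sum_lr_l,\qquad\bar r=\max_lr_l,\qquad v_l=\int[R_\Theta(M)-R_\Theta(M)^2]_{ll}\,d\mu(M),\qquad w_l^\star=\sqrt{v_l/\alpha_l}.
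\end{equation}
We have $0\prec R_\Theta(M)\preceq I$, and the second inequality is strict for invertible $M$. Hence $0<v_l<r_l$.

\begin{thm}\label{thm:main}
There is a function $\varepsilon_L$, depending only on $L$, with $\varepsilon_L(\bar r)\to0$ as $\bar r\to0$, such that the following holds for all admissible $\mu$ and all $\alpha$ with $\bar r\le1/e$.
\begin{enumerate}
\item[(a)] Every filter bank with symbol law $\mu$ satisfies
\[
m(w^\star,x)\le(1+\varepsilon_L(\bar r))\,N\rho\qquad\text{for all }x\in\mathcal X(\alpha).
\]
Every sequence of filter banks $\Omega_N$ whose symbol laws converge weakly to $\mu$ satisfies
\[
\limsup m^\star(\Omega_N,\alpha)/N\le(1+\varepsilon_L(\bar r))\,\rho .
\]
\item[(b)] There is such a sequence, with $N\to\infty$ and $\|\Omega_N\|=1$, for which
\[
\liminf m^\star(\Omega_N,\alpha)/N\ge(1-\varepsilon_L(\bar r))\,\rho .
\]
\end{enumerate}
\end{thm}

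The error does not depend on the conditioning of the dictionary. If $M$ is invertible almost surely, then $\bar r\to0$ whenever $\max_l\alpha_l\to0$. Indeed, $MM^*\preceq I$ gives
\begin{equation}\label{eq:rtheta}
r_l\ge\theta_l/(1+\theta_l).
\end{equation}
Hence $\theta_l\le2\alpha_l\log(1+1/\theta_l)$, which forces $\theta_l\to0$, and dominated convergence applies.

Three examples show how \eqref{eq:fixed} differs from \eqref{eq:DH} in this limit.
\begin{itemize}
\item \textbf{Mild conditioning.} If $L=1$ and $\int|M|^{-2}d\mu<\infty$, then
\[
r\sim2\alpha\log(1/\alpha)\int|M|^{-2}d\mu .
\]
The mean of the inverse squared singular values replaces their maximum.
\item \textbf{Spectrum of differences of order $k$.} If $L=1$ and $|M|=\sin^k(\pi U)$ with $U$ uniform on $[0,1]$, then
\[
r\sim\frac{\theta^{1/(2k)}}{k\sin(\pi/2k)}\sim\frac1{k\sin(\pi/2k)}\Big(\frac\alpha k\log\frac1\alpha\Big)^{1/(2k)} .
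\]
For the spectrum of TV, this is $\sqrt{sn\log(n/s)}$ measurements with constant one. The bound of Section \ref{sec:trace} is larger by a factor $\sqrt2$, since it has $\log(1/\alpha)$ in place of $\log(1/r)$.
\item \textbf{Coupled channels.} Let $MM^*$ have eigenvalue $U^2$ on $(1,\dots,1)$ and eigenvalue one on the orthogonal complement. Then $\Theta^{1/2}(MM^*)^{-1}\Theta^{1/2}$ is $\Theta$ plus a matrix of rank one with trace $(U^{-2}-1)\tr\Theta/L$. It follows that
\[
\rho\sim\frac\pi2\sqrt{(\theta_1+\dots+\theta_L)/L}.
\]
The channels combine under a square root, so their costs do not add.
\end{itemize}

\subsection{Optimal Weights}
We now prove that the weights \eqref{eq:weights} achieve the law. Part (b) is proved in Appendix \ref{app:lower}.

Both proofs use the following notation. Let $\tau_l=\sqrt{2\log(1/r_l)}$, so that $\theta_l=\alpha_l\tau_l^2$ and $\tau:=\min_l\tau_l\ge\sqrt2$. For any filter bank $\Omega$, extend $\Theta$ to the $n\times n$ matrix $\diag(\theta_i)$ and put
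\[
X=\Theta^{-1/2}\Omega,\qquad Q=(I+X^TX)^{-1},\qquad R=(I+XX^T)^{-1},\qquad H=XQ=RX .
\]
Then
\begin{equation}\label{eq:ident}
X^TH=I-Q,\qquad XH^T=I-R,\qquad H^TH=Q-Q^2,\qquad HH^T=R-R^2 .
\end{equation}
The symbol of $R$ is $R_\Theta(M_\xi)$. So the diagonals of $R$ and $HH^T$ take constant values $\hat r_l$ and $\hat v_l$ on $\cP_l$. These equal $r_l$ and $v_l$ if the symbol law is $\mu$, and they converge to $r_l$ and $v_l$ if the symbol laws converge to $\mu$. Since $X$ is square, $Q$ and $R$ have the same eigenvalues. Thus
\begin{equation}\label{eq:traces}
\tr Q=N\sum_l\hat r_l,\qquad\tr Q-\|Q\|_F^2=N\sum_l\hat v_l .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $B=\Theta^{-1/2}H$ have rows $b_i^T$, so that $Q+\Omega^TB=I$. Use the weights $w_i=\tau_i\|b_i\|=\sqrt{\hat v_i/\alpha_i}$. For $x\in\mathcal X(\alpha)$, \eqref{eq:traces} gives
\begin{equation}\label{eq:wS}
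\sum_{i\in\cS}w_i^2\le\tr Q-\|Q\|_F^2 .
\end{equation}
Let $\mathcal K$ and $g'$ be as in (G1)--(G3). Since $\Prob(|Z|>\tau_l)\le r_l/\tau_l\le1/2$, facts (G1) and (G2) give
\[
\E\|g-g'\|^2\le-2N\sum_l\log(1-r_l/\tau_l)\le4N\rho/\tau .
\]
Put $u_i=w_i\sgn((\Omega x)_i)$ on $\cS$ and $u_i=\langle b_i,g'\rangle$ off $\cS$. Then $u\in\cU_{w,x}$, and
\[
g-\Omega^Tu=(g-g')+(Qg'-\Omega^Tu_\cS)+\Omega^T(Bg')_\cS .
\]
The vector $u_\cS$ is deterministic. By (G3), $\|\Omega\|\le1$ and \eqref{eq:wS},
\[
\E\|Qg'-\Omega^Tu_\cS\|^2\le\|Q\|_F^2+\sum_{i\in\cS}w_i^2\le\tr Q,\qquad
\E\|\Omega^T(Bg')_\cS\|^2\le\sum_{i\in\cS}\|b_i\|^2\le\frac{\tr Q}{\tau^2}.
\]
The triangle inequality in $L^2$ yields
\[
\sqrt{m(w,x)}\le(1+\tau^{-1})\sqrt{\tr Q}+2\sqrt{N\rho/\tau}.
\]
Since $\tr Q/N$ equals $\rho$ or converges to it, both claims follow with the factor $(1+\tau^{-1/2})^4$.
\end{proof}

\section{Conclusion}\label{sec:concl}
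The condition number in the additive law \eqref{eq:DH} can be replaced by the trace \eqref{eq:Phi} for every dictionary. For square filter banks of norm at most one, the coupled equations \eqref{eq:fixed} give the exact leading term of the best guarantee that the symbol law can provide. The weights \eqref{eq:weights} achieve it.

The sharp law is a worst-case statement, and a particular dictionary may need fewer measurements. Our bound on its relative error decays only like a negative power of $\log(1/\bar r)$, so Theorem \ref{thm:trace} is the more useful estimate at moderate sparsity. For $\ell_1$ analysis in redundant dictionaries we have proved upper bounds only, and we leave the sharp law open there.

\appendices
\section{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}
Write $\theta_l=e^{u_l}$ and consider
\[
J(u)=\int\log\det(\Theta+MM^*)\,d\mu(M)+\sum_l\int_{u_l}^\infty\exp\Big(-\frac{e^t}{2\alpha_l}\Big)dt .
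\]
Its partial derivatives are $\int[R_\Theta(M)]_{ll}\,d\mu-\exp(-\theta_l/(2\alpha_l))$. So the solutions of \eqref{eq:fixed} correspond to the critical points of $J$.

\textit{Strict convexity.} The determinant is a combination of the functions $\exp(\sum_{l\in T}u_l)$, $T\subseteq\{1,\dots,L\}$. Its coefficients are principal minors of $MM^*$ and are non-negative. Hence its logarithm is convex. The second term of $J$ is strictly convex.

\textit{Attainment of the minimum.} There are $c,c'\in(0,1]$ such that $MM^*\succeq cI$ on a set of measure $c'$. On this set the logarithm is at least $\sum_l(u_l)_++L\log c$. Elsewhere it is at least $\sum_lu_l$. The second term of $J$ is at least $\sum_l(-u_l)_+$ minus a constant. Hence $J(u)\ge c'\sum_l|u_l|-\mathrm{const}$, and $J$ has exactly one critical point.\qed

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:lower}
Fix $\mu$ and $\alpha$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in the weights. Put $V=\sum_lv_l\le\rho$ and
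\[
K=\log(1/\bar r)\ge1,\qquad\beta_l=Kr_l\le1/e .
\]
Define $t_l$ by $\Prob(|Z|>t_l)=\beta_l$, and let
\[
\gamma=\max_l\tau_l/t_l,\qquad\zeta=4L\gamma^2/K .
\]
We have $\gamma\ge1$, because $\Prob(|Z|>\tau_l)\le r_l\le\beta_l$. As $\bar r\to0$, we have $t_l^2\sim2\log(1/\beta_l)$ uniformly, while $\log(1/\beta_l)\ge(1-K^{-1}\log K)\log(1/r_l)$. So $\gamma\to1$ and $\zeta\to0$, at rates that depend only on $\bar r$ and $L$. Finally, \eqref{eq:rtheta} gives $\theta_l\le2r_l$, and therefore $\alpha_l\le\bar r$.

\textit{Step 1: the dictionary.} Let $N=q^2$ with $q$ even. Set $M_\xi=I$ when $q$ divides $\xi$, which includes $\xi=0$ and $\xi=N/2$. For each remaining pair $\{\xi,-\xi\}$, draw $M_\xi$ independently from $\mu$ and set $M_{-\xi}=\overline{M_\xi}$. The resulting real matrix $\Omega$ has norm one. It fixes every signal that is $q$-periodic in each channel.

The symbol laws converge to $\mu$ in probability. The entry of $HH^T$ between channels $l,k$ at positions that differ by $d$ is
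\[
\frac1N\sum_\xi[R_\Theta(M_\xi)-R_\Theta(M_\xi)^2]_{lk}\,e^{2\pi\mathrm i\xi d/N}.
\]
For $d\ne0$ its mean is $O(1/q)$. By Hoeffding's inequality and a union bound, all entries with $d\ne0$ are $O(\sqrt{\log N/N})$ with probability tending to one. Fix a sequence of realizations for which this bound holds and the symbol laws converge. Since $0<v_l<r_l$, for large $N$ we also have
\begin{equation}\label{eq:diag}
v_l/2\le\hat v_l\le r_l,\qquad[R^2]_{ii}=\hat r_l-\hat v_l\le r_l\quad(i\in\cP_l).
\end{equation}

\textit{Step 2: a test vector.} Let $z=Hg$, so that $z_i\sim N(0,\hat v_i)$. Define
\[
y_i=\beta_i^{-1}\sgn(z_i)\big(|z_i|-t_i\sqrt{\hat v_i}\big)_+,\qquad\nu=y-z,\qquad h_0=Qg+H^T\nu .
\]
By \eqref{eq:ident},
\begin{equation}\label{eq:Oh}
\Omega h_0=\Theta^{1/2}(y-R\nu).
\end{equation}
The map $g\mapsto h_0$ is odd and commutes with cyclic shifts. It is Lipschitz with the constant $\Lambda=1+\max_l\beta_l^{-1}$, which does not depend on $N$.

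Gaussian integration by parts gives $\E y_iz_i=\hat v_i$. So $\E\nu_iz_i=0$, and $\E\nu g^T=0$ because $\E[g\mid z_i]$ is linear in $z_i$. From $\Prob(|Z|>t_i+u)\le\beta_ie^{-t_iu}$ and \eqref{eq:diag}, we get
\begin{equation}\label{eq:moments}
\E|y_i|\le\frac{\sqrt{\hat v_i}}{t_i},\qquad\E\nu_i^2\le\E y_i^2\le\frac{2\hat v_i}{\beta_it_i^2}\le\frac{2\gamma^2}{K\tau_i^2}.
\end{equation}

\textit{Step 3: the non-linear part is small.} As a function of $z_i$, the variable $\nu_i$ is odd and orthogonal to $z_i$. Its Hermite expansion therefore starts in degree at least three, and
\[
|\mathrm{corr}(\nu_i,\nu_j)|\le|\mathrm{corr}(z_i,z_j)|^3 .
\]
By Step 1, the absolute row sums of the correlation matrix of $\nu$ are at most $L+O(N(\log N/N)^{3/2})$. This is at most $2L$ for large $N$. Together with \eqref{eq:moments}, it gives $\E\nu\nu^T\preceq\zeta\diag(\tau_i^{-2})$. In particular $\E\|H^T\nu\|^2\le\zeta N\rho$. By \eqref{eq:traces},
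\begin{equation}\label{eq:h0}
\frac1N\E\langle g,h_0\rangle=\rho+o(1),\qquad\frac1N\E\|h_0\|^2\le\rho-V+\zeta\rho+o(1).
\end{equation}
Since $R$ is symmetric, \eqref{eq:diag} shows that $\sum_{i\in\cP_l,\,j\in\cP_k}R_{ij}^2\le N\min(r_l,r_k)$. Moreover $\tau_l^2\min(r_l,r_k)\le\tau_k^2r_k$. For $r_l\ge r_k$ this holds because $\tau_l\le\tau_k$. For $r_l<r_k$ it holds because $r\log(1/r)$ increases on $(0,1/e]$. Thus
\[
\sum_i\tau_i^2\,\E(R\nu)_i^2\le\zeta\sum_{i,j}\frac{\tau_i^2}{\tau_j^2}R_{ij}^2\le\zeta LN\rho .
\]
By shift invariance, $a_l=\E|(\Omega h_0)_i|$ and $e_l=\|(\Omega h_0)_i\|_{L^2}$ do not depend on $i\in\cP_l$. Combining \eqref{eq:Oh}, \eqref{eq:moments} and the last display gives
\begin{equation}\label{eq:a}
\Big(\sum_l\frac{a_l^2}{\alpha_l}\Big)^{1/2}\le\gamma\sqrt V+\sqrt{\zeta L\rho}+o(1).
\end{equation}
From $\alpha_l\le\bar r$, $\|\Omega\|=1$ and \eqref{eq:h0}, we also have
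\begin{equation}\label{eq:e}
\sum_l\alpha_le_l^2\le\bar r(1+\zeta)\rho+o(1).
\end{equation}

\textit{Step 4: a bad signal for given weights.} Let $w$ be any positive weight vector. Split $\cP_l$ into its $q$ residue classes modulo $q$. Let $\cS_l$ be the union of the $k_l=\lfloor\alpha_lq\rfloor$ classes of largest total weight, and put $W_l=\sum_{i\in\cS_l}w_i$. Then
\begin{equation}\label{eq:W}
\sum_{i\in\cP_l}w_i\le\frac q{k_l}W_l,\qquad\max_{i\in\cP_l\setminus\cS_l}w_i\le\frac{W_l}{k_l}.
\end{equation}
By Step 1, $\Omega1_{\cS_l}=1_{\cS_l}$. Hence $x=\sum_l1_{\cS_l}$ belongs to $\mathcal X(\alpha)$. Define
\[
c_l=\frac1{W_l}\sum_{i\in\cP_l}w_i|(\Omega h_0)_i|,\qquad h=h_0-\sum_lc_l1_{\cS_l}.
\]
For this $h$, the expression in \eqref{eq:descent} is at most $\sum_iw_i|(\Omega h_0)_i|-\sum_lc_lW_l=0$. So $h\in\mathcal D_{w,x}$.

The part of $c_l$ that comes from $\cS_l$ is a convex combination of the $|(\Omega h_0)_i|$, and its $L^2$ norm is at most $e_l$. By \eqref{eq:W}, the remaining part has mean at most $qa_l/k_l$. By (G4) and \eqref{eq:W}, its variance is at most
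\[
\frac{\Lambda^2}{W_l^2}\sum_{i\in\cP_l\setminus\cS_l}w_i^2\le\frac{\Lambda^2q}{k_l^2}=o(1).
\]
Therefore $\|c_l\|_{L^2}\le a_l/\alpha_l+e_l+o(1)$. With $\zeta'=\sqrt{\zeta L}+\sqrt{\bar r(1+\zeta)}$, the bounds \eqref{eq:a} and \eqref{eq:e} give
\begin{equation}\label{eq:c}
\Big(\sum_l\alpha_l\E c_l^2\Big)^{1/2}\le\gamma\sqrt V+\zeta'\sqrt\rho+o(1).
\end{equation}

\textit{Step 5: conclusion.} Insert $h$ in \eqref{eq:delta}. The variables $c_l$ are even functions of $g$, while $g$ and $h_0$ are odd. So the cross terms have mean zero. By \eqref{eq:h0}, \eqref{eq:c} and $|\cS_l|\le\alpha_lN$,
\begin{align*}
\frac{m(w,x)}N&\ge\frac{2\E\langle g,h_0\rangle-\E\|h_0\|^2}N-\sum_l\alpha_l\E c_l^2\\
&\ge\rho+V-\zeta\rho-\big(\gamma\sqrt V+\zeta'\sqrt\rho\big)^2-o(1)\\
&\ge\big(2-\zeta-(\gamma+\zeta')^2\big)\rho-o(1).
\end{align*}
The last line uses $\gamma\ge1$ and $V\le\rho$. The estimate is uniform in $w$, so it holds for $m^\star(\Omega,\alpha)/N$. The factor in front of $\rho$ tends to one as $\bar r\to0$, at a rate that depends only on $\bar r$ and $L$.\qed

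\end{document}
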